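# Range Monotonicity and Saturated Guidance for Shallow Entry: A Sharp Lift-to-Drag Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether turning the lift of an entry vehicle further upward always lengthens its range. Take the shallow-entry (Chapman–Yaroshevskii) model between speeds $V_0$ and $V_f$, with constant ballistic coefficient and bank angle scheduled on energy. The answer is yes, for all entry states and all atmospheres of local scale height at least $h_s$, if and only if
$$\left(\frac LD\right)^2V^2\,\frac{\ln(V_0/V)\ln(V/V_f)}{\ln(V_0/V_f)}\le 4g_0h_s\qquad\text{for }V_f\le V\le V_0,$$
where $g_0$ is the surface gravity. In an exponential atmosphere no bound on $L/D$ is needed when one of the two flights compared never climbs, but in general full lift-up can fail to maximize range. For the exact equations over a non-rotating planet, explicit sufficient conditions along the flight are given. The criterion also carries over to those equations in the thin-atmosphere limit, for entries that cannot skip out and that end in descent. Finally, for shallow entry in an exponential atmosphere without skip-out, a saturated law with a high-gain observer comes arbitrarily close to the least possible worst-case downrange error, provided the smallest possible $L/D$ meets the criterion.

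## 1 Introduction

Bank-angle guidance rests on one premise: more vertical lift gives more range. Drag-tracking guidance [1] corrects range by modulating vertical lift. The Apollo and Mars Science Laboratory (MSL) law divides by the sensitivity of range to vertical lift [2, 3]. Predictor-corrector guidance [4, 5] solves a range equation for a bank parameter, and does not always come with a convergence guarantee [3].

The premise matters most when the bank angle saturates. Yan, He and Wei [6], continuing [7], treat saturated drag tracking with an integral term, a high-gain observer and a Nussbaum function, and assess the downrange error by Monte Carlo simulation. Their work leads to three questions. Does a saturated command move the landing point in the right direction? Which targets remain reachable? Can a law without drag rate measurement do as well as any other law?

These questions have no obvious answer, because below circular speed a pull-up excites the phugoid oscillation. The vehicle first flies higher and later flies lower than it otherwise would. The closest comparison result appears to be that of Zucchelli and Mooij [8], who show for aerocapture, with drag dominating the tangential component of gravity, that lift-up gives the highest altitude at every speed. Such an ordering is typical of cooperative systems [9], and the phugoid destroys it. Other work uses necessary conditions for optimality [10], local optimal syntheses [11], or numerically computed reachable sets [12]. I know of no earlier theorem that orders the ranges of arbitrary bank programs through the oscillatory phase.

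This paper makes four contributions. First, it gives a necessary and sufficient condition for range to be monotone in the bank program in the shallow-entry model, uniformly over atmospheres with a given lower bound on scale height. Density perturbations of any size, lofts and skips are allowed. Second, in an exponential atmosphere, it proves a comparison with non-climbing flights for any $L/D$, and shows that this restriction cannot be dropped. Third, it transfers these results to the exact equations under additional conditions. Fourth, it derives an output feedback law that is minimax optimal in the high-gain limit, for shallow entry in an exponential atmosphere without skip-out. No result of [6] is used.

Section 2 states the key lemma and Section 3 derives the model. Section 4 proves the monotonicity theorems, and Section 5 gives the guidance law. Section 6 evaluates the criterion for a Mars entry, and Section 7 concludes.

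## 2 Preliminary

Fix $K,X>0$. A prime denotes $d/dx$, and $z_+=\max(z,0)$.

**Definition 1.** A *program* is a measurable function $u:[0,X]\to[-K,K]$. Write $u_1\succ u_2$ if $u_1\ge u_2$ almost everywhere, with strict inequality on a set of positive measure. A map $R$ from programs to $(0,\infty]$ is *monotone* if $u_1\succ u_2$ and $R(u_1)<\infty$ imply $R(u_2)<R(u_1)$.

**Lemma 1.** *Let $b,\nu,\beta$ be continuous and positive on $[0,X]$, with $\beta\le1$, and let $u$ be a program. Consider the system*
$$\zeta'=\beta\eta,\qquad \eta'=\nu(m-u\zeta),\qquad m'=\nu b\zeta \tag{1}$$
*and the condition*
$$K^2\,\frac{x(X-x)}{X}\le 2b(x)\qquad(0\le x\le X). \tag{2}$$

*(i) If (2) holds and $0\le a<X$, every solution with $\zeta(a)=0$, $\eta(a)\ge0$, $m(a)>0$ has $\zeta>0$ on $(a,X]$.*

*(ii) If (2) fails, there is a smooth positive $\nu$ such that, for $\beta\equiv1$ and $u\equiv K$, the solution with $(\zeta,\eta,m)(0)=(0,0,1)$ has $\zeta(X)<0$.*

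The proof is given in the Appendix.

## 3 Model Derivation

The longitudinal motion over a non-rotating spherical planet is governed by
$$\frac{dr}{dt}=v\sin\gamma,\quad \frac{d\theta}{dt}=\frac{v\cos\gamma}{r},\quad \frac{dv}{dt}=-D-g\sin\gamma,\quad \frac{d\gamma}{dt}=\frac{\Lambda D}{v}-\Big(\frac gv-\frac vr\Big)\cos\gamma. \tag{3}$$
Here $r$ is the radius, $\theta$ the range angle, $v$ the speed, $\gamma$ the flight path angle and $g=\mu/r^2$. The drag acceleration is $D=k(r,\theta)v^2$, where $k$ is the density divided by twice the constant ballistic coefficient. The bank angle $\sigma$ acts through $\Lambda=(L/D)\cos\sigma$, and saturation means $|\Lambda|\le\lambda$.

Let $r_0$ be the reference radius, $g_0=\mu/r_0^2$, and $v_c=\sqrt{g_0r_0}$ the circular speed. Energy is measured by the speed $V$ defined by $V^2=v^2+2\mu(1/r_0-1/r)$. Since $d(V^2)/dt=-2Dv$, this speed decreases. A flight starts at $V=V_0$, $\theta=0$ and ends at $V=V_f>0$. No path or ground constraint is imposed.

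Fix a scale height $h_s$, put $\epsilon=h_s/r_0$, and define
$$\begin{gathered}x=\ln\frac{V_0}{V},\quad X=\ln\frac{V_0}{V_f},\quad q(x)=\frac{v_c^2}{V^2}-1,\quad h=\frac{r-r_0}{h_s},\\ y=k\sqrt{r_0h_s},\qquad (s,w,u,K)=\frac{(\theta,\gamma,\Lambda,\lambda)}{\sqrt\epsilon}.\end{gathered}\tag{4}$$
With $\varrho=1+\epsilon h$ and $\chi=v^2/V^2=1-2\epsilon(1+q)h/\varrho$, system (3) becomes
$$s'=\frac{\cos\gamma}{\varrho\chi y},\qquad h'=\frac{\sin\gamma}{\sqrt\epsilon\,\chi y},\qquad w'=\frac u\chi-\frac{\cos\gamma}{\varrho\chi y}\Big(\frac{1+q}{\varrho\chi}-1\Big). \tag{5}$$
Its limit as $\epsilon\to0$ is the classical *shallow-entry model* [13, 14]
$$s'=\frac1y,\qquad h'=\frac wy,\qquad w'=u-\frac qy. \tag{6}$$

An *atmosphere* is a smooth positive function $y(s,h)$ on $\mathbb R^2$ such that
$$0<\beta:=-\partial_h\ln y\le1 .$$
Thus the local scale height is at least $h_s$, and the horizontal variation is unrestricted. The atmosphere is *layered* if $y$ does not depend on $s$. It is *exponential* if $y=ce^{-h}$ with $c$ constant. In that case $y'=-w$, and (6) gives Yaroshevskii's equation
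$$y''=\frac qy-u. \tag{7}$$

The *range* $R(u)$ is $s(X)$. It is set to $\infty$ if the flight never reaches $X$, which is called skip-out.

Some continuity facts about (6) will be needed. Put $I(x)=\int_0^xu$ and $P=w-I$. Then
$$\frac{dx}{ds}=y(s,h),\qquad \frac{dh}{ds}=I(x)+P,\qquad \frac{dP}{ds}=-q(x).$$
Extend $I$ and $q$ by constants beyond $X$. The solutions then exist for all $s\ge0$ and depend continuously on $I\in C[0,X]$. Since $R\le S$ means $x(S)\ge X$, each set $\{R\le S\}$ is closed in this topology. Since $y>0$, the set $\{R<\infty\}$ is open. The set of all programs is compact by the Arzelà–Ascoli theorem.

For a flight of finite range, the *influence function* $\varphi(a)$ is the value $\delta s(X)$ of the variation that starts from $(\delta s,\delta h,\delta w)=(0,0,1)$ at $x=a$. For (6), variation of constants gives
$$\frac{d}{dt}R(u+t\,\delta u)\Big|_{t=0}=\int_0^X\varphi\,\delta u\,dx. \tag{8}$$
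For (5) the same formula holds with the extra positive weight $1/\chi$.

With $\Delta=\beta\,\delta h-(\partial_s\ln y)\,\delta s$, the variational equations of (6) are
$$y\,\delta s'=\Delta,\qquad y\,\delta h'=\delta w+w\Delta,\qquad y\,\delta w'=-q\Delta. \tag{9}$$
Along the flight $y'=\partial_s\ln y-\beta w$. Hence the variables
$$\zeta=y\,\delta s,\qquad \eta=\delta h-w\,\delta s,\qquad m=\delta w+q\,\delta s \tag{10}$$
satisfy (1) with $\nu=1/y$ and $b=q'=2v_c^2/V^2$.

**Remark 1.** Transformation (10) compares flights at equal range instead of equal energy. This removes the horizontal density gradient. The atmosphere and the trajectory then enter (1) only through $\nu$ and $\beta$, and condition (2) involves neither.

## 4 Range Analysis

**Theorem 1.** *Consider the shallow-entry model (6) and the condition*
$$\lambda^2V^2\,\frac{\ln(V_0/V)\,\ln(V/V_f)}{\ln(V_0/V_f)}\le4g_0h_s\qquad(V_f\le V\le V_0). \tag{11}$$

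*(i) If (11) holds, $R$ is monotone for every atmosphere and every entry state. Moreover, $\varphi>0$ on $[0,X)$ along every flight of finite range.*

*(ii) If (11) fails, there are an atmosphere $y=c(s)e^{-h}$ and an entry state for which all flights descend and have finite range, but full lift-up $u\equiv K$ does not maximize $R$.*

*(iii) In a layered atmosphere, the conclusions of (i) hold if $V_f\ge v_c$. They also hold if $V_f<v_c$ and (11) is satisfied with $\min(V_0,v_c)$ in place of $V_0$. In particular, they hold for all $V_0$ and $V_f$ if $\lambda^2r_0/h_s\le8e$.*

*Proof.* (i) Condition (11) is (2) with $b=q'$. Lemma 1(i) and (10) therefore give $\varphi(a)=\zeta(X)/y(X)>0$.

Let $u_1\succ u_2$ and $R(u_1)<\infty$, and put $R_t=R(u_2+t(u_1-u_2))$. The set of $t\in[0,1]$ with $R_t<\infty$ is relatively open. Let $J$ be its component containing $1$. By (8), $R_t$ is strictly increasing on $J$, so $R_t\le R(u_1)$ there. Since $\{R\le R(u_1)\}$ is closed, $J$ contains its left endpoint. Hence $J=[0,1]$ and $R(u_2)<R(u_1)$.

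(ii) Take $\nu$ from Lemma 1(ii) and put $S=\int_0^X\nu$. Choose $h(0)=0$ and $w(0)<-(KX+S+2)$. Integrate (6) with $1/y=\nu$ and $u\equiv K$, and define $c(s(x))=e^{h(x)}/\nu(x)$ on $[0,S]$. Extend $c$ to a smooth positive function on $\mathbb R$ with $c\ge X$ on $[S+1,S+2]$.

Because $q>-1$, every flight in the atmosphere $c(s)e^{-h}$ has $w\le w(0)+KX+s<0$ for $s\le S+2$. Thus $y\ge c$, and the flight ends by $s=S+2$.

By construction the full lift-up flight has $1/y=\nu$, so $\varphi(0)<0$. By continuity $\varphi<0$ on an initial interval. By (8), slightly reducing $u$ on that interval increases the range.

(iii) Now $\Delta=\beta\,\delta h$. Where $q\le0$, that is, where $V\ge v_c$, all off-diagonal coefficients of (9) are nonnegative. This is the mechanism behind the altitude ordering in [8]. A variation starting there from $(0,0,1)$ therefore has $\delta s>0$, $\delta h>0$ and $\delta w\ge1$ for as long as $V\ge v_c$. This gives $\varphi>0$ when $V_f\ge v_c$.

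Otherwise, let $x_c$ correspond to the speed $\min(V_0,v_c)$. For $a\ge x_c$, apply Lemma 1(i) on $[x_c,X]$. For $a<x_c$, subtract the constant solution $(\delta s(x_c),0,0)$ of (9). The remainder has $\zeta=0$, $\eta\ge0$, $m>0$ at $x_c$, so the lemma gives $\varphi(a)>\delta s(x_c)>0$. Monotonicity follows as in (i).

Finally, write $\bar V=\min(V_0,v_c)$. The left side of the modified condition is at most $\lambda^2V^2\ln(\bar V/V)\le\lambda^2g_0r_0/(2e)$, which proves the last claim. ∎

**Remark 2.** Suppose $R$ is monotone and $R(K)<\infty$. The reachable ranges are then exactly $[R(-K),R(K)]$, so two trajectories decide whether a target is feasible. If a predictor-corrector uses a continuous family of programs increasing in the order $\succ$, its range equation has at most one root, and bisection finds the root whenever it exists. Under (i) or (iii), the sensitivity $\int_x^X\varphi$ by which an Apollo-type law divides is positive for $x<X$.

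Vehicles with higher lift are covered by the next theorem.

**Theorem 2.** *Consider (6) in an exponential atmosphere.*

*(i) For any $K$, if $u_1\succ u_2$ and at least one of the two flights never climbs, then $R(u_1)>R(u_2)$.*

*(ii) For every sufficiently large $K$, there are speeds $V_0,V_f$ and an entry state for which $u\equiv K$ does not maximize $R$.*

*Proof.* (i) The argument is a nonlinear relative of the Sonin–Pólya energy method. Put $\xi=s_1-s_2$ and $\psi=y_2-y_1$. By (7),
$$\xi'=\frac{\psi}{y_1y_2},\qquad \psi''+q\xi'=u_1-u_2.$$
Let $z$ be the function $y_i$ of the non-climbing flight, so that $z'\ge0$, and let $\bar z$ be the other one. Put $\Phi(t)=t-1-\ln t\ge0$. Direct differentiation gives
$$\big(\Phi(\bar z/z)\big)'=\xi'\psi'-\frac{\psi^2z'}{\bar zz^2}.$$
Hence $W=\xi\psi'+\frac12q\xi^2-\Phi(\bar z/z)$ satisfies
$$W'=(u_1-u_2)\xi+\frac12q'\xi^2+\frac{\psi^2z'}{\bar zz^2}. \tag{12}$$

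Let $[0,a]$ be the longest initial interval on which $u_1=u_2$ almost everywhere. The Cauchy kernel of $d^2/dx^2+q/(y_1y_2)$ is positive on short intervals, so $\psi$ and $\xi$ are positive just after $a$. At a first later zero of $\xi$, (12) and $W(a)=0$ would give $W>0$, whereas $W=-\Phi\le0$ there. So $s_1>s_2$ after $a$ for as long as both flights exist.

The non-climbing flight has finite range because $z\ge z(0)$. A flight can fail to reach $X$ only if $s\to\infty$. Thus $R(u_2)$ is finite and $R(u_1)>R(u_2)$.

(ii) Choose $V_0$ so that $q(0)=1$, and put $t=Kx$, $Y=Ky$, $U=u/K$. As $K\to\infty$, (7) tends on bounded $t$-intervals to $Y_{tt}=1/Y-U$. For this limit equation,
$$s(t)=\int_0^t\frac{dt}{Y}=\int_0^tU\,dt+Y_t(t)-Y_t(0).$$

For $U\equiv1$ the quantity $E=\frac12Y_t^2+\Phi(Y)$ is conserved, and each orbit with $E>0$ is periodic. Its period $T(E)$ is continuous, and $T(E)>2\sqrt{2E}$ because $Y_{tt}>-1$. So $T$ is not constant, and there is $E_1>0$ such that $T$ is constant on no right neighbourhood of $E_1$.

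Start from $Y=1$, $Y_t=\sqrt{2E_1}$. Let $U_1\equiv1$, and let $U_2$ be $0$ on $[0,\delta]$ and $1$ afterwards. During the pulse $E_t=Y_t>0$, so the second flight settles at a level $E_2>E_1$ that increases continuously with $\delta$. Choose $\delta<\sqrt{2E_1}$ such that
$$0<|T(E_2)-T(E_1)|<T(E_1)/2.$$
The second flight has $Y_t=\sqrt{2E_2}$ once in each of its periods. By the choice of $\delta$, one such time $t_*$ falls in a half-period on which the first flight has $Y_t\le0$. Then
$$s_2(t_*)-s_1(t_*)\ge\sqrt{2E_2}-\delta>0.$$
By continuous dependence, $s_2(X)>s_1(X)$ also holds for all large $K$, with $X=t_*/K$. ∎

Now consider the exact model (3). A dot denotes differentiation with respect to the path length $\ell\in[0,\ell_f]$, and $\partial_\perp$ denotes differentiation along the upward normal to the path. Put $n=g/v^2$, so that $\dot\gamma=\Lambda k-(n-1/r)\cos\gamma$, and define
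$$B=-\partial_\perp\ln k+n\cos\gamma+\Lambda k,\qquad C=n\Big(\frac1r-3\dot\gamma\cos\gamma\Big),$$
$$F=(\lambda kB+C)_+,\qquad Q=n\big(2\cos\gamma-(\lambda-\Lambda)\sin\gamma\big).$$

**Theorem 3.** *Let a flight of (3) reach $V_f$ with $v>0$ and $|\gamma|<\pi/2$ throughout. Then $\varphi>0$ on $[0,X)$ under either of the following hypotheses.*

*(A) $B$ has a positive lower bound and $\gamma(\ell_f)\le0$. For some $\ell_c\in[0,\ell_f)$ and $A_0>0$,*
$$A(\ell):=A_0+\int_{\ell_c}^{\ell}\frac{F^2}{kB}\,d\ell\le2Q\qquad\text{a.e. on }[\ell_c,\ell_f]. \tag{13}$$
*If $\ell_c>0$, the atmosphere is layered and*
$$B\,(1/r-n\cos^2\gamma)\ge C\cos\gamma\qquad\text{a.e. on }[0,\ell_c]. \tag{14}$$

*(B) The atmosphere is layered. With $N=nr$, $j=2N-1-r\,\partial_r\ln k$ and $M=2N\Lambda k-n(2N-1)\cos\gamma$, the whole flight satisfies*
$$\gamma<0,\qquad j>0,\qquad \dot N>0,\qquad \frac{2j^2|\sin\gamma|}{r}\ge\frac{dj}{d\ell}+\frac{M^2}{\dot N}. \tag{15}$$

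*Consequently $R(u_1)>R(u_2)$ whenever $u_1\succ u_2$ and every program on the segment between them gives such a flight.*

*Proof.* The last statement follows from (8), so only $\varphi>0$ has to be proved.

(A) Let $\xi$ and $\eta$ be the tangential and normal components of a position variation at fixed energy. Put $\alpha=\delta\gamma-\delta\theta$, and let $\kappa=\Lambda k-n\cos\gamma$ be the curvature of the path. Then
$$\delta r=\xi\sin\gamma+\eta\cos\gamma,\qquad r\,\delta\theta=\xi\cos\gamma-\eta\sin\gamma, \tag{16}$$
$$\Delta:=-\delta\ln D=2n\,\delta r-\xi\dot k/k-\eta\,\partial_\perp\ln k,$$
$$\delta n=2n(n-1/r)\,\delta r,\qquad \dot n=2nk+2n(n-1/r)\sin\gamma.$$
Per unit of dissipated energy, the position advances by $1/D$ along the tangent, and $\gamma-\theta$ changes by $\Lambda/v^2-n\cos\gamma/D$. Varying these two relations gives
$$\dot\xi=\kappa\eta+\Delta,\qquad \dot\eta=\alpha-\kappa\xi,\qquad \dot\alpha=2n\dot\gamma\,\delta r+n\sin\gamma\,\delta\gamma-n\cos\gamma\,\Delta.$$
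Set $\zeta=k\xi$ and $m=\alpha+n\xi\cos\gamma$, so that $\delta\gamma=m-(n-1/r)\xi\cos\gamma-\eta\sin\gamma/r$. Substitution yields the exact counterpart of (1):
$$\begin{aligned}\dot\zeta&=2n\sin\gamma\,\zeta+kB\eta,\\ \dot\eta&=m-\Lambda\zeta,\\ \dot m&=n\sin\gamma\,m+n(2\cos\gamma+\Lambda\sin\gamma)\zeta-C\eta.\end{aligned}\tag{17}$$

First take a solution with $\zeta=0$, $\eta\ge0$, $m>0$ at a point of $[\ell_c,\ell_f)$. With $\omega=\lambda\zeta-m$, (17) gives
$$\dot\eta=(\lambda-\Lambda)\zeta-\omega,\qquad \dot\omega=n\sin\gamma\,\omega-Q\zeta+(\lambda kB+C)\eta.$$
Just after the starting point $\zeta>0$, $\eta>0$ and $\omega<0$, so $W=\zeta\eta-\omega_+^2/A$ is positive. As long as $\zeta,\eta>0$,
$$\dot W\ge2n\sin\gamma\,W+kB\Big(\eta-\frac{F\omega_+}{kBA}\Big)^2+\zeta\Big(\frac{2Q}{A}\omega_+-\omega\Big)\ge2n\sin\gamma\,W,$$
where the last step uses (13). Thus $W$ stays positive. Since $\zeta\eta\ge W$, neither $\zeta$ nor $\eta$ can vanish up to and including $\ell_f$. By (16) and $\gamma(\ell_f)\le0$, it follows that $\delta\theta(\ell_f)>0$. This proves $\varphi>0$ from $\ell_c$ onward.

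Now let the variation start before $\ell_c$. In a layered atmosphere, rotation about the planet's centre gives the solution
$$\Sigma=(kr\cos\gamma,\,-r\sin\gamma,\,nr\cos^2\gamma-1)$$
of (17), for which $\delta\theta\equiv1$. Writing $(\zeta,\eta,m)=p\Sigma+(0,\tilde\eta,\tilde m)$ gives
$$\dot p=\frac{B\tilde\eta}{r\cos\gamma},\qquad \dot{\tilde\eta}=\tilde m+B\tan\gamma\,\tilde\eta,\qquad \dot{\tilde m}=n\sin\gamma\,\tilde m+\Big(\frac{B(1/r-n\cos^2\gamma)}{\cos\gamma}-C\Big)\tilde\eta.$$
By (14) the off-diagonal coefficients are nonnegative. The solution starting from $(0,0,1)$ therefore has $p\ge0$, $\tilde\eta\ge0$, $\tilde m>0$ at $\ell_c$. Subtracting $p(\ell_c)\Sigma$ and applying the previous paragraph gives $\delta\theta(\ell_f)>p(\ell_c)\ge0$.

(B) Put $z=\delta r/r$. At fixed energy $\delta\ln(rD)=-jz$, and the variational equations are
$$r\,\dot{\delta\theta}=jz\cos\gamma-\delta\gamma\sin\gamma,\qquad r\dot z=jz\sin\gamma+\delta\gamma\cos\gamma,\qquad \dot{\delta\gamma}=(1-N)\dot{\delta\theta}+Mz.$$
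For $W=\delta\theta\,\delta\gamma+\frac12(N-1)\delta\theta^2-\frac12jz^2$, completing the square in $\delta\theta$ and using (15) gives
$$\dot W=\frac{|\sin\gamma|}{r}(\delta\gamma^2+j^2z^2)+\frac12\dot N\,\delta\theta^2+Mz\,\delta\theta-\frac12\frac{dj}{d\ell}z^2\ge\frac{|\sin\gamma|}{r}\,\delta\gamma^2.$$
Start from $(\delta\theta,z,\delta\gamma)=(0,0,1)$. Then $\delta\theta$ and $W$ become positive at once, and $W$ stays positive. At a zero of $\delta\theta$ one would have $W\le0$, so $\delta\theta(\ell_f)>0$. ∎

The criterion of Theorem 1 also governs the exact equations when the atmosphere is thin compared with the planet.

**Corollary 1.** *Fix the scaled data $K,X,q,y,h(0),w(0)$.*

*(i) Suppose Theorem 1(i) or 1(iii) applies, and every flight of (6) has finite range and $w(X)<0$. Then the range of the exact model (5) is monotone for all sufficiently small $\epsilon$.*

*(ii) In the examples of Theorems 1(ii) and 2(ii), $u\equiv K$ fails to maximize the exact range for all sufficiently small $\epsilon$.*

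*Proof.* (i) Choose $\delta\in(0,X)$ with $K^2\delta<4(1+q(0))$. The flights of (6) and their influence functions depend continuously on the program, and the set of programs is compact. So the flights lie in a compact set, and both $-w(X)$ and the restriction of $\varphi$ to $[0,X-\delta]$ have uniform positive lower bounds.

The right side of (5) and its state derivatives converge to those of (6), uniformly on compact sets and in $u$. By Gronwall's inequality, the exact flights and their influence functions converge uniformly over all programs. For small $\epsilon$, every exact flight therefore ends in descent and has $\varphi>0$ on $[0,X-\delta]$.

On the final piece $[X-\delta,X]$, one has $C/(kB)=O(\epsilon^{3/2})$ and $\lambda=K\sqrt\epsilon$. Hence, uniformly,
$$h_sB\to\beta,\qquad r_0\int\frac{F^2}{kB}\,d\ell\to K^2\int\beta\,dx\le K^2\delta,\qquad 2r_0Q\to4(1+q).$$
Theorem 3(A) applies to this piece, with $\ell_c$ at its start. So $\varphi>0$ on all of $[0,X)$, and (8) gives monotonicity.

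(ii) Each example is a strict inequality between the finite ranges of two fixed programs. It persists by continuous dependence on $\epsilon$. ∎

## 5 Guidance Law Design

Consider (6) in an exponential atmosphere whose constant $c$ is unknown. Let $u=K_a(x)\cos\sigma$, where the actual scaled lift-to-drag ratio $K_a$ is an unknown measurable function with values in $[K,\bar K]$. Speed and drag are measured, which gives $x$, $y$ and $s=\int dx/y$. The rate $y'=-w$ is not measured. The target range is $s_T$.

Let $R_\pm(x,y,w)$ be the range-to-go predicted by (7) with $u\equiv\pm K$. These predictions do not involve $c$. Estimate $w$ with the reduced-order high-gain observer (compare [15])
$$\tau\hat y'=y-\hat y,\qquad \hat y(0)=y(0),\qquad \hat w=(\hat y-y)/\tau, \tag{18}$$
and use the law
$$\sigma=\begin{cases}0,&s_T-s>R_+(x,y,\hat w),\\ \pi,&s_T-s<R_-(x,y,\hat w),\\ \sigma_c,&\text{otherwise}.\end{cases} \tag{19}$$
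Here $\sigma_c$ is an arbitrary command, for instance that of the drag tracker in [6]. A closed-loop flight is any solution satisfying (19) almost everywhere for some measurable $\sigma_c$.

Intervening only at the boundary of a safe set is a standard idea in differential games [16]. Theorem 1 identifies that set by means of two predicted trajectories.

**Theorem 4.** *Suppose the lower bound $K$ satisfies a condition of Theorem 1(iii), and every input with $|u|\le\bar K$ gives a finite range from the entry state. Let $d^*$ be the distance from $s_T$ to $[R(-K),R(K)]$. There is a constant $c_0$ such that, for all small $\tau$ and all $K_a$ and $\sigma_c$, every closed-loop flight satisfies*
$$|s(X)-s_T|\le d^*+c_0\,\tau\ln(1/\tau).$$
*No guidance law has a worst-case error below $d^*$, even if it knows the full state and the function $K_a$.*

*Proof.* If $K_a\equiv K$, every law produces a program, whose range lies in $[R(-K),R(K)]$ by Theorem 1. This proves the lower bound.

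Condition (2) passes to subintervals, so Theorem 1 applies from every intermediate state. Hence $R_-\le R_+$, so that (19) is well defined, and $\partial_wR_\pm\ge0$ wherever $R_\pm$ is finite.

The states $(x,y,w)$ reachable with $|u|\le\bar K$ form a compact set. The functions $R_\pm$ are finite on it, and so have bounded derivatives on a neighbourhood of it. In particular $w'$ is bounded. Since $\tau\hat w'=w-\hat w$ and $\hat w(0)=0$,
$$|\hat w-w|\le|w(0)|e^{-x/\tau}+O(\tau).$$
For $x\ge x_\tau:=\tau\ln(1/\tau)$, replacing $w$ by $\hat w$ therefore changes $R_\pm$ by at most $c_1\tau$, for a constant $c_1$.

Along the flight put $d_+=s_T-s-R_+(x,y,w)$ and $d_-=s+R_-(x,y,w)-s_T$. Since $s+R_\pm$ is constant when $u=\pm K$,
$$d_+'=(K-u)\,\partial_wR_+,\qquad d_-'=(K+u)\,\partial_wR_-.$$
These derivatives are bounded and $d_\pm(0)\le d^*$, so $d_\pm(x_\tau)\le d^*+O(x_\tau)$.

After $x_\tau$, the inequality $d_+>c_1\tau$ forces $\sigma=0$, hence $u\ge K$ and $d_+'\le0$. Likewise, $d_->c_1\tau$ forces $u\le-K$ and $d_-'\le0$. Thus $d_\pm(X)\le\max(d_\pm(x_\tau),c_1\tau)$. At $X$ both predictions vanish, so $|s(X)-s_T|=\max(d_+(X),d_-(X))$. ∎

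## 6 Numerical Results

The Mars entry of [6] has $L/D=0.18$. It starts at 6.75 km/s and 126.1 km, and ends at 503 m/s and 10 km. Take the representative values $\mu=4.283\times10^{13}\ \mathrm{m^3/s^2}$, $r_0=3397$ km and $h_s=9.354$ km. Then $V_0\approx6.82$ km/s, $V_f\approx572$ m/s and $v_c\approx3.55$ km/s.

The left side of (11) is largest at $x=(X+1-\sqrt{X^2+1})/2$. Evaluating it there gives Table 1. The bounds scale as $\sqrt{h_s}$.

**Table 1.** Bounds on $L/D$ for monotone range in the shallow-entry model, rounded down.

| Atmospheres | Speed interval | Bound | Status |
|---|---|---|---|
| All | $V_0$ to $V_f$ | 0.140 | sharp |
| All | 5.3 km/s to $V_f$ | 0.183 | sharp |
| Layered | $V_0$ to $V_f$ | 0.279 | sufficient |
| Layered | any | 0.244 | sufficient |

In this model, the vehicle of [6] has monotone range in every layered atmosphere, and from 5.3 km/s downward in every atmosphere, as defined in Section 3. The MSL value $L/D=0.24$ [3] also meets the layered bounds.

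Constant dispersions in mass and density do not appear in (7). The $\pm30\%$ dispersions of the aerodynamic coefficients in [6] put $L/D$ between about 0.097 and 0.334. Only the lower value has to meet the criterion, so Theorem 4 covers these dispersions provided no flight skips out.

These figures are evaluations of closed-form bounds. No simulation was run, and conditions (13)–(15) were not checked for this vehicle.

## 7 Conclusions

In the shallow-entry model, range is monotone in the bank program for all atmospheres of local scale height at least $h_s$ exactly when (11) holds. In an exponential atmosphere, comparison with a non-climbing flight is valid for any lift-to-drag ratio, although full lift-up need not maximize range in general. Under the assumptions of Theorem 4, monotonicity yields a saturated law that is minimax optimal in the high-gain limit and needs no drag rate measurement. For the exact equations, the results are sufficient conditions and a thin-atmosphere limit. The best constant for layered atmospheres, and a sharp criterion for the exact equations at fixed $\epsilon$, remain open.

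## Appendix: The Proof of Lemma 1

(i) The argument adapts the Green's function proof of the Lyapunov–Hartman inequality for second-order equations (for that inequality see [17, Ch. XI]). The additional step is to use $m$ as the variable of integration, which eliminates $\nu$.

Just after $a$, both $\eta$ and $\zeta$ are positive. Suppose $\zeta$ has a first later zero $a_1\le X$, and let $Z=\zeta(x_*)>0$ be its maximum on $[a,a_1]$. On $(a,a_1)$ the function $m$ is positive and increasing, and $\nu\zeta=m'/b$. Therefore
$$-\eta'=\nu\zeta\Big(u-\frac m\zeta\Big)\le f:=\frac{m'}{b}\Big(K-\frac mZ\Big)_+.$$

Put $t(x)=\int_a^x\beta$, $T=t(a_1)$ and $t_*=t(x_*)$. Since $d\zeta/dt=\eta$ and $\zeta$ vanishes at both ends, integration by parts gives
$$Z=-\int_a^{a_1}G\,\eta'\,dx\le\int_a^{a_1}Gf\,dx,\qquad G=\frac{\min(t,t_*)\,\big(T-\max(t,t_*)\big)}{T}.$$
In particular, $f$ is not zero almost everywhere.

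Because $\beta\le1$, one has $t\le x$ and $T-t\le X-x$. For $x\in(a,a_1)$ with $x\ne x_*$, it follows that
$$G<\Big(\frac1t+\frac1{T-t}\Big)^{-1}\le\frac{x(X-x)}{X}\le\frac{2b}{K^2}.$$
Consequently
$$Z<\frac2{K^2}\int_a^{a_1}\Big(K-\frac mZ\Big)_+m'\,dx\le\frac2{K^2}\int_0^{KZ}\Big(K-\frac mZ\Big)dm=Z,$$
which is a contradiction.

(ii) Choose $x_*\in(0,X)$ at which (2) fails, and put $b_*=b(x_*)$. For $T>0$ and small $\delta$, let $\nu$ equal $T/\delta$ on $[0,\delta]$, equal $K/(b_*\delta)$ on $[x_*,x_*+\delta]$, and vanish elsewhere. Since $\int\nu$ does not depend on $\delta$, the solutions are uniformly bounded, and $\zeta$ changes by $O(\delta)$ across each pulse.

In the limit $\delta\to0$, the first pulse takes $(0,0,1)$ to $(0,T,1)$. The state on reaching $x_*$ is then $(Tx_*,T,1)$. During the second pulse use $t=\int_{x_*}^x\nu\in[0,K/b_*]$ as the variable. In the limit, $m=1+b_*Tx_*t$ and $d\eta/dt=m-KTx_*$, so the pulse ends with
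$$\eta=T+\frac K{b_*}-\frac{K^2Tx_*}{2b_*}.$$
Hence
$$\lim_{\delta\to0}\zeta(X)=T\Big(X-\frac{K^2x_*(X-x_*)}{2b_*}\Big)+\frac{K(X-x_*)}{b_*}.$$
The coefficient of $T$ is negative. Fix $T$ large and then $\delta$ small, so that $\zeta(X)<0$. Solutions of (1) depend continuously on $\nu\in L^1$, so $\nu$ can be replaced by a smooth positive function. ∎
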